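# Collapse and Ratio Cuts in Clustering via Divergence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence maximization clusters a sample by maximizing Donsker–Varadhan estimates of the Kullback–Leibler divergence between clusters. We ask what its global maximizers look like when no gap separates the data. We take $n$ independent points from a continuous positive density on the flat torus of dimension $d\ge2$, a fixed number $k$ of clusters, and the one-versus-rest objective. Dual functions are $L$-Lipschitz with values in $[0,B]$, where $B\ge1$ and $B/L$ tends to zero no faster than the connectivity radius $r_n$ of the sample. We prove that the range $B$ has a sharp threshold at $(d-1)\log L+Lr_n$. Below it, one cluster absorbs almost all of the data. Above it, the maximizers converge to optimal $k$-way ratio cuts of the density. When $Lr_n\to0$, we resolve the transition completely. It occupies a window of bounded width around $(d-1)\log L+2\log\log L$, in which an explicit formula determines how many of the $k$ clusters keep positive mass. Under the same assumptions, the size-weighted, one-directional and linear variants of the objective collapse for every range.

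## 1 INTRODUCTION

Information theoretic clustering aims to group data without a model of what a cluster looks like. Its criteria must then draw their geometry from the estimator, and their large-sample behavior can be unexpected. Ver Steeg et al. [2014] showed that estimated mutual information eventually prefers equal splits to natural clusters.

Garg et al. [2023] proposed maximizing the Kullback–Leibler divergence (KL-D) between clusters, estimated in the dual form of Donsker and Varadhan. Their Theorem 2 takes bounded Lipschitz dual functions. It states that two clusters are recovered, for a suitable Lipschitz constant, if their separation exceeds their diameters. They also remark that a logarithmic term in the cluster sizes promotes balance. The bound on the dual functions serves only to make the optimum exist.

Noisy data are rarely so well separated, which raises a question. *Without a gap in the data, which partition has the largest divergence, and does the bound on the dual function matter?* The divergence itself gives no hint, since it is infinite between any two disjoint clusters. We show that the bound decides whether the objective finds any clusters, and how many.

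**Contributions** Our results concern global maximizers, for samples from a continuous positive density on a torus, under the scaling (A) of Section 2. (i) We find a sharp threshold in the range of the dual functions, between collapse to one cluster and convergence to optimal ratio cuts (Theorem 1). (ii) For $n\gg L^d\log n$, we find the limiting problem inside the transition. It is a ratio cut problem in which any cluster may be given up at an explicit price (Theorem 2 and Corollary 1). (iii) We show that three variants always collapse, including the size-weighted and one-directional objectives in Theorems 1 and 3–5 of Garg et al. (Theorem 3).

**Other Related Works** Dupuis and Mao [2019] and Birrell et al. [2022] study the dual form of KL-D over restricted function classes, for a given pair of measures. Song and Ermon [2020] clip the dual function to reduce variance. Ohl et al. [2022] cluster with Wasserstein and kernel distances between cluster distributions, and Jenssen et al. [2006] relate a kernel estimate of the Cauchy–Schwarz divergence to graph cuts. A price per cluster appears, by a different mechanism, in Kulis and Jordan [2012].

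The closest consistency results are for balanced edge cuts of geometric graphs [Arias-Castro et al., 2012, García Trillos et al., 2016, Müller and Penrose, 2020]. There the balance term is part of the definition, and the length scale must exceed $r_n$ by a diverging factor. For the present objective, balance holds only above a threshold, and we prove consistency down to $(1+\delta)r_n$. Bungert and Stinson [2022] prove perimeter limits for a related boundary-layer energy from adversarial learning. The main additional task here is to control clusters of vanishing mass. We use the level-set method of Modica [1987] and arguments of Penrose [1999, 2003] on small components of geometric graphs.

## 2 OUR APPROACH

Fix $d\ge2$ and $k\ge2$. Let $\mu$ be a probability measure on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with continuous density $\rho$ and $\rho_{\min}=\min\rho>0$. Let $X$ consist of $n$ independent samples, with empirical measure $\mu_n$. For $A\subset X$, write $A^c=X\setminus A$ and $\langle f\rangle_A$ for the mean of $f$ on $A$.

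Let $\mathcal F$ be the class of $L$-Lipschitz functions $\mathbb T^d\to[0,B]$. Set
$$D_f(A\|A')=\langle f\rangle_A-\log\langle e^f\rangle_{A'},\qquad D(A\|A')=\max_{f\in\mathcal F}D_f(A\|A').$$
Adding a constant to $f$ changes nothing, so any interval of length $B$ gives the same $D$. Over partitions of $X$ into $k$ nonempty clusters, we maximize
$$J(A_1,\dots,A_k)=\sum_{i=1}^kD(A_i\|A_i^c).$$
For $k=2$ this is Eq. (4) of Garg et al. For larger $k$ it is the one-versus-rest extension that they suggest.

With $\omega_d$ the volume of the unit ball, define
$$\varepsilon=\frac BL,\qquad s=\frac{B^2}{2L},\qquad r_n=\Big(\frac{\log n}{n\,\omega_d\,\rho_{\min}}\Big)^{1/d}.$$
A dual function needs distance $\varepsilon$ to cross its range, and $r_n$ is the usual connectivity radius. The parameters $B,L$ depend on $n$, and we always assume
$$B\ge1,\qquad \varepsilon\to0,\qquad \liminf \varepsilon/r_n>0. \tag{A}$$
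In particular $L\to\infty$. The last condition excludes only a degenerate regime: if $\varepsilon\le r_n/2$, then with high probability $k-1$ isolated points and their complement attain the largest possible value $J=kB$ (Lemma 1(d)).

**Ratio cuts** Let $\operatorname{Per}(E)=\int_{\partial^*E}\rho\,d\mathcal H^{d-1}$ be the weighted perimeter, and let
$$h_j=\min\sum_{i=1}^j\frac{\operatorname{Per}(E_i)}{\mu(E_i)}$$
over partitions of $\mathbb T^d$ into $j$ sets of positive measure. The minimizers are the *optimal $j$-way ratio cuts*. They exist by BV compactness and the isoperimetric inequality. We have $h_1=0$ and $h_j>0$ for $j\ge2$.

We identify a clustering with the tuple of measures $(\mu_n|_{A_i})$, and a partition of the torus with $(\mu|_{E_i})$. The maximizers *converge* to a family of partitions if their largest bounded-Lipschitz distance from that family tends to zero in probability. They *collapse* if $\max_i\mu_n(A_i)\to1$ in probability, uniformly over maximizers.

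**Theorem 1** *Assume (A), fix $\delta\in(0,1)$, and let*
$$B_*=(d-1)\log L+Lr_n.$$

*(a) If $B\le(1-\delta)B_*$, then $(kB-\max J)/s\to0$ in probability and the maximizers collapse.*

*(b) If $B\ge(1+\delta)B_*$, then $(kB-\max J)/s\to h_k$ in probability and the maximizers converge to the optimal $k$-way ratio cuts.*

Thus a fixed range always leads to collapse under (A), however deep the valleys of $\rho$ are. At the other extreme, if $B/\log n\to\infty$, consistency holds at $\varepsilon=(1+\delta)r_n$ and fails at $\varepsilon=(1-\delta)r_n$.

Two competitors explain the threshold. For a region $E$, a dual function that rises with slope $L$ from $\partial E$ falls short of the ideal value $B$ by about $s\operatorname{Per}(E)/\mu(E)$. For a singleton $\{x\}$, the cone $(B-L|\cdot-x|)_+$ loses only through the exponential term, by about $e^BL^{-d}$ in a large sample. The two losses balance near $B=(d-1)\log L$. In a smaller sample, a singleton also gains from the empty ball around it, which adds $Lr_n$.

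**The range selects the number of clusters** The exact ratio of the cheapest singleton's loss to $s$ turns out to be
$$\lambda_n=\frac{2\,d!\,\omega_d\,\rho_{\min}\,e^B}{B^2L^{d-1}}.$$

**Theorem 2** *Assume (A), $Lr_n\to0$ and $\lambda_n\to\lambda\in[0,\infty]$. Then, with $0\cdot\infty=0$,*
$$\frac{kB-\max J}{s}\ \longrightarrow\ \min_{1\le j\le k}\big\{h_j+(k-j)\lambda\big\}\quad\text{in probability.}\tag{1}$$
*The maximizers converge to the family of partitions made of an optimal $j$-way ratio cut and $k-j$ empty sets, where $j$ attains the minimum in (1).*

*If $0<\lambda<\infty$, there are constants $c,C>0$ such that, with probability tending to one, every cluster of every maximizer has either at least $cn$ or at most $CnL^{-d}$ points.*

For example, let $k=2$, $Lr_n\to0$ and
$$B=(d-1)\log L+2\log\log L+\log\frac{(d-1)^2h_2}{2\,d!\,\omega_d\,\rho_{\min}}+t.$$
Then $\lambda=h_2e^t$. Every fixed $t<0$ gives collapse, and every fixed $t>0$ gives an optimal ratio cut.

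In general, the number $j$ of surviving clusters minimizes $h_j-\lambda j$, and the requested number $k$ acts only as a cap.

**Corollary 1** *For $0<\lambda<\infty$, every minimizer $j$ in (1) satisfies*
$$c\min\{k,1+\lambda^d\}\le j\le C\min\{k,1+\lambda^d\},$$
*where $c,C>0$ depend only on $d$ and $\rho$.*

## 3 ABLATION OF THE OBJECTIVE

Three features of $J$ are each needed for Theorem 1(b): equal weights, both directions of the divergence, and the exponential. Removing them in turn gives
$$J_{\rm w}=\sum_{i}\mu_n(A_i)\,D(A_i\|A_i^c),$$
$$J_{\rm o}=\max_{f\in\mathcal F}\sum_{i<k}D_f(A_{i+1}\cup\dots\cup A_k\,\|\,A_i),$$
$$J_{\rm l}=\sum_i\max_{f\in\mathcal F}\big(\langle f\rangle_{A_i}-\langle f\rangle_{A_i^c}\big).$$
For $k=2$, the first is the weighted criterion that Garg et al. relate to mutual information in their Theorem 1. The second is the cut-point objective of their Theorems 3–5, optimized jointly with the dual function. The third replaces KL-D by a bounded-Lipschitz distance.

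**Theorem 3** *Under (A), with no further condition on $B$, the maximizers of each of $J_{\rm w}$, $J_{\rm o}$ and $J_{\rm l}$ collapse.*

Garg et al. drop the size weights as a practical simplification. In our setting, that step is what makes a nontrivial limit possible.

## 4 CONCLUSIONS

For positive densities on a torus and under (A), divergence maximization finds ratio cuts when the dual range is above a sharp threshold, and collapses below it. In large samples, the range near the threshold sets the number of clusters. These are statements about the objective over the full Lipschitz class. They do not describe the local optima reached by training a particular network. The all-pairs objective, and the fine structure of the transition when $Lr_n\not\to0$, remain open. All proofs are in the supplement below.

## SUPPLEMENT

### A PRELIMINARIES

Constants $c,C>0$ may depend on fixed parameters but never on $n$. We write $|S|$ for Lebesgue measure and $S^r$ for the closed $r$-neighborhood of $S$.

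For Lipschitz $v$ and $\alpha<\beta$, the Sobolev–Poincaré inequality applied to a truncation of $v$ gives
$$\min\big(|\{v\le\alpha\}|,|\{v\ge\beta\}|\big)^{1-1/d}\le\frac C{\beta-\alpha}\int_{\{\alpha<v<\beta\}}|\nabla v|.\tag{2}$$
If $S$ is compact and nonempty, $r<1/2$ and $|S^r|\le1/2$, then
$$|S^r\setminus S|\ge c\,r|S|^{1-1/d},\qquad |S^r\setminus S|\ge\omega_dr^d.\tag{3}$$
The first bound is (2) for the distance to $S$. The second follows from the theorem of Macbeath [1953] that $|S+T|\ge\min(1,|S|+|T|)$ for nonempty compact $S,T\subset\mathbb T^d$.

Given $\gamma\in(0,1/2]$, tile the torus by congruent cubes, called *cells*, with diameter in $[\gamma\varepsilon/2,\gamma\varepsilon]$. A cell $q$ is *bad* if $\mu_n(q)<(1-\gamma)\mu(q)$, and *good* otherwise.

**Lemma 1** *For each fixed $\gamma$ there is an integer $m$ such that, for each fixed $R$, the following hold with probability tending to one.*

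*(a) Every cube of side $\varepsilon$ has $\mu_n$-mass at most $C\varepsilon^d$, and $\sum_q|\mu_n(q)-\mu(q)|=o(1)$.*

*(b) No cube of side $4R\varepsilon$ meets more than $m$ bad cells. If $\varepsilon/r_n\to\infty$, no cell is bad.*

*(c) The graph joining sample points at distance at most $(1+\gamma)r_n$ has no component of Euclidean diameter at most $Rr_n$.*

*(d) At least $k$ sample points are at distance at least $(1-\gamma)r_n$ from all other sample points. This part does not use (A).*

*(e) If $Lr_n\to0$, there is a tiling by cubes of diameter $o(1/L)$, called fine cells, with $\mu_n(q)=(1+o(1))\mu(q)$ uniformly.*

*Proof.* By (A), $n\varepsilon^d\ge c\log n$. Chernoff's bound and a union bound over a grid give the first part of (a). The sum in (a) has expectation $O((n\varepsilon^d)^{-1/2})$. Part (e) follows from Chernoff's bound for cubes with side of order $\sqrt{r_n/L}$.

(b) If $m+1$ given cells are bad, their union has less than $1-\gamma$ times its expected mass. This has probability at most $n^{-\alpha(m+1)}$, with $\alpha>0$ independent of $m$ and $R$. Only $O(n)$ such families meet a common cube of side $4R\varepsilon$, so any $m\ge2/\alpha$ works. If $\varepsilon/r_n\to\infty$, then $\alpha$ can be taken arbitrarily large and $m=0$ works.

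(c) Use a grid of closed cubes with diameter in $[\gamma r_n/4,\gamma r_n/2]$. Let $S$ be the union of the cubes that meet such a component, and let $r=(1+\gamma/2)r_n$. Every sample point in $S^r$ belongs to the component, so $S^r\setminus S$ contains none. By (3), this has probability at most $n^{-(1+\gamma/2)^d}$ for a given $S$. There are $O(n)$ choices of $S$.

(d) Near a minimum of $\rho$, pack order $r_n^{-d}$ disjoint balls of radius $(1-\gamma/2)r_n$ with masses $b_i\le(1-\beta)\log n/n$, for some fixed $\beta>0$. Let $a_i$ be the mass of the concentric ball of radius $\gamma r_n/2$. Consider the event that ball $i$ contains exactly one sample point and that this point lies in the inner ball. Its probability is $\pi_i=na_i(1-b_i)^{n-1}\ge cn^{\beta-1}$, so $\sum_i\pi_i\to\infty$. Two such events have joint probability
$$n(n-1)a_ia_l(1-b_i-b_l)^{n-2}\le(1+o(1))\pi_i\pi_l.$$
Chebyshev's inequality completes the proof. ∎

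**Reduction to a fixed outcome** Convergence in probability can be checked along subsequences. We use Lemma 1, and one variance bound in Lemma 8, for only countably many parameter values. By Borel–Cantelli, every subsequence has a further subsequence along which, almost surely, each of these statements holds for large $n$. We may also assume that $\varepsilon/r_n$ tends to infinity (the *dense case*) or is bounded (the *sparse case*).

We fix such a subsequence and outcome, and take $n$ large. By Lemma 1(a), $\mu_n\to\mu$ weakly.

### B THE SAMPLE MASS BETWEEN TWO LEVELS

In this section $u:\mathbb T^d\to[0,1]$ is any $(1/\varepsilon)$-Lipschitz function, $0\le a<b\le1$, and
$$W=\{a<u<b\},\qquad w=\mu_n(W).$$
The function $u$ may depend on the sample, so $W$ may pass through holes in the data. The next lemma shows that this gains little.

Fix $\kappa,\theta\in(0,1/4]$, suppose $b-a\ge\kappa$, and take $\gamma=\theta\kappa/2$. Let $\psi$ equal $0$ below $a+\gamma$, equal $1$ above $b-\gamma$, and be linear in between. Let $Q_x$ be the cube of side $\ell=R\varepsilon$ centered at $x$, and $tQ_x$ its concentric dilate. Put
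$$v(x)=\ell^{-d}\int_{Q_x}\psi(u),\qquad G=\{\theta<v<1-\theta\}.$$

**Lemma 2** *For every sufficiently large fixed $R$, uniformly in $u,a,b$,*
$$|G|\le Cw,\qquad (1-\theta)^4(b-a)\,\varepsilon\int_G|\nabla v|\,d\mu\le w.$$

*Proof.* Let $V=\{a+\gamma<u<b-\gamma\}$, and let $V'$ be its part in good cells. Every cell meeting $V$ lies in $W$, so $(1-\theta)\mu(V')\le w$. Almost everywhere,
$$|\nabla\psi(u)|\le\frac{\mathbf 1_V}{(1-\theta)(b-a)\varepsilon}.$$

Let $x\in G$. Outside $V$ we have $\psi(u)\in\{0,1\}$, and hence $|\psi(u)-v(x)|\ge\theta$. The Poincaré inequality on $Q_x$ gives
$$\theta\big(\ell^d-|V\cap Q_x|\big)\le\int_{Q_x}|\psi(u)-v(x)|\le\frac{C_d R}{\kappa}|V\cap Q_x|.$$
So $|V\cap Q_x|\ge cR^{d-1}\varepsilon^d$, with $c$ independent of $R\ge1$. Bad cells occupy volume at most $m\varepsilon^d$ in $Q_x$. Since $d\ge2$, for large $R$ we get
$$|V'\cap Q_x|\ge(1-\theta)|V\cap Q_x|\qquad(x\in G).$$
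Integrating over $G$ gives $|G|\le C|V'|\le Cw$. We also obtain
$$(1-\theta)^2(b-a)\varepsilon\int_G|\nabla v|\,d\mu\le\int\ell^{-d}|V'\cap Q_x|\,\rho(x)\,dx\le\frac{\mu(V')}{1-\theta},$$
where the last step uses Fubini's theorem and the uniform continuity of $\rho$. ∎

**Lemma 3** *Let $u_n$ be functions as above and $A_n\subset X$. Suppose that $\int|u_n-\mathbf 1_{A_n}|\,d\mu_n\to0$ and $\mu_n|_{A_n}\to\nu$ weakly. Fix $0<a<b<1$, and suppose that $w_\infty=\liminf\mu_n(a<u_n<b)/\varepsilon$ is finite. Then $\nu=\mu|_E$ for a set $E$ with $(b-a)\operatorname{Per}(E)\le w_\infty$.*

*Proof.* Pass to a subsequence attaining the lower limit. Since $\nu\le\mu$, we can write $\nu=g\mu$. Fix $\theta<1/4$ and $\kappa\le b-a$.

The function $\psi$ is Lipschitz and fixes $0$ and $1$, so $\psi(u_n)\mu_n\to g\mu$. On cells with parameter $\gamma'$, the function $u_n$ oscillates by at most $\gamma'$. Lemma 1(a) with arbitrarily small $\gamma'$ therefore gives $\psi(u_n)\mu\to g\mu$. As $\ell\to0$, the averages $v_n$ converge to $g$ weak-$*$ in $L^\infty$.

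Let $\bar v_n$ be $v_n$ truncated to $[\theta,1-\theta]$. By Lemma 2, these functions are bounded in BV and $|G|\to0$. Hence a subsequence converges in $L^1$ to $\theta+(1-2\theta)\mathbf 1_E$ for some $E$. Lower semicontinuity gives
$$(1-\theta)^4(1-2\theta)(b-a)\operatorname{Per}(E)\le w_\infty.$$
Since $|v_n-\bar v_n|\le\theta$, we have $|g-\mathbf 1_E|\le2\theta$. Thus $E=\{g>1/2\}$ up to a null set, independently of $\theta$. Let $\theta\to0$. ∎

Lemma 3 says nothing about sets of vanishing mass. For these we need an isoperimetric inequality that holds down to a single point. Put $\Lambda=\log(1/\varepsilon)$.

**Lemma 4** *Fix $\kappa\in(0,1/4]$ and suppose $(b-a)\varepsilon\ge r_n+\kappa\varepsilon$. Let $H=X\cap\{u\ge b\}$ and $K=X\cap\{u\le a\}$. Then, uniformly in $u,a,b$,*
$$\min\big(\mu_n(H),\mu_n(K)\big)\le C(w/\varepsilon)^{d/(d-1)}+C\Lambda w.\tag{4}$$
*If $H$ and $K$ are nonempty, then also $w\ge c\varepsilon^d/\Lambda$.*

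*Proof.* Use Lemma 2 with $\theta=1/4$ and a large $R>\max(m,2)$. Let $P=\{v\ge3/4\}$ and $N=\{v\le1/4\}$. The statement is symmetric under $u\mapsto1-u$, so assume $|P|\le|N|$. Then (2) and Lemma 2 give
$$|P|\le C(w/\varepsilon)^{d/(d-1)},\qquad |G|\le Cw.$$
Let $N'$ be the set of $x\in N$ for which $Q_x$ meets $H$. We claim that
$$\mu_n(W\cap4Q_x)\ge c\varepsilon^d/\Lambda\qquad(x\in N').\tag{5}$$

Put $z=(a+b)/2$ and $Z=\{u=z\}$. Every cell meeting $Z$ lies in $W$. Since $v(x)\le1/4$, we have $u<z$ on at least half of $Q_x$. As $Q_x$ also meets $H$, it meets $Z$. In the dense case every cell is good, and (5) follows.

In the sparse case $1/n\ge c\varepsilon^d/\Lambda$, so one sample point in $W\cap4Q_x$ suffices. Suppose there is none. Bad cells and cells meeting $\partial Q_x$ cover a fraction $O(1/R)$ of $Q_x$. So some good cell inside $Q_x$ meets $\{u<z\}$. This cell contains a sample point with $u<b$, which must belong to $K$.

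Thus $Q_x$ meets both $H$ and $K$. By Lemma 1(c), from each of these two points there is a path of sample points that leaves $3Q_x$, with steps of length at most $(1+\gamma)r_n<(b-a)\varepsilon$. Stop each path at its first exit, so that it stays in $4Q_x$. No step can join $H$ to $K$, and no vertex lies in $W$. Hence one path has all its vertices in $H$, and the other has all its vertices in $K$. By the Lipschitz bound, $u>z$ along the first polygonal curve and $u<z$ along the second.

For each $t\in[1,3]$, the surface $\partial(tQ_x)$ is connected and meets both curves, so it meets $Z$. It follows that at least $R$ cells meet $Z\cap3Q_x$. These cells lie in $W\cap4Q_x$, so they are empty and therefore bad. This contradicts $R>m$ and proves (5).

Integrating (5) over $N'$ gives $|N'|\le C\Lambda w$. By Lemma 1(a),
$$\mu_n(H)=\int\ell^{-d}\mu_n(H\cap Q_x)\,dx\le C\big(|P|+|G|+|N'|\big),$$
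which proves (4).

Finally, let $H$ and $K$ be nonempty. In the dense case, $W$ contains a good cell meeting $Z$. In the sparse case, (4) forces $w>0$, so $w\ge1/n$. Either way $w\ge c\varepsilon^d/\Lambda$. ∎

### C LOWER BOUNDS FOR ONE CLUSTER

For $\emptyset\ne A\subsetneq X$, define the *deficit*
$$\Delta(A)=B-D(A\|A^c)=\min_{f\in\mathcal F}\big\{\langle B-f\rangle_A+\log\langle e^f\rangle_{A^c}\big\}.$$
Both terms are nonnegative, and $kB-J=\sum_i\Delta(A_i)$.

Let $f$ attain the minimum, and put $u=f/B$ and $p=\mu_n(A)$. Jensen's inequality gives $\langle B-f\rangle_A+\langle f\rangle_{A^c}\le\Delta(A)$. Moreover,
$$\int_A(B-f)\,d\mu_n\le p\,\Delta(A),\qquad\int_{A^c}(e^f-1)\,d\mu_n\le e^{\Delta(A)}-1.\tag{6}$$
Suppose that $B\to\infty$ and $\Delta(A)\le Ms$ for a constant $M$. Since $s=\varepsilon B/2$, we have $e^{Ms}-1\le Mse^{Ms}=\varepsilon e^{o(B)}$. For $a$ bounded away from zero and $b<1$, Markov's inequality then gives
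$$\mu_n(A\cap\{u<b\})\le\frac{M\varepsilon p}{2(1-b)},\qquad\mu_n(A^c\cap\{u>a\})\le\varepsilon e^{-aB+o(B)}.\tag{7}$$

In the next two lemmas, $A=A_n$ is any sequence of clusters.

**Lemma 5** *Suppose $\mu_n|_A\to\nu$ weakly.*

*(a) If $\langle B-f\rangle_A+\langle f\rangle_{A^c}=o(s)$ for some $f=f_n\in\mathcal F$, then $\nu$ has total mass $0$ or $1$. This applies in particular when $\Delta(A)=o(s)$.*

*(b) If $B\to\infty$ and $\Delta(A)=O(s)$, then $\nu=\mu|_E$ and $\mu(E)\liminf\Delta(A)/s\ge\operatorname{Per}(E)$.*

*Proof.* (a) With $u=f/B$ we have $\int|u-\mathbf 1_A|\,d\mu_n=o(\varepsilon)$, so $\mu_n(1/3<u<2/3)=o(\varepsilon)$. Lemma 3 gives $\nu=\mu|_E$ with $\operatorname{Per}(E)=0$. Hence $\mu(E)\in\{0,1\}$.

(b) Here $\int|u-\mathbf 1_A|\,d\mu_n=O(\varepsilon)$, so Lemma 3 applies for all $0<a<b<1$. By (7), the set $A^c$ contributes only $o(\varepsilon)$ to $\mu_n(a<u<b)$. Letting $a\to0$, we obtain
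$$\liminf\varepsilon^{-1}\mu_n(A\cap\{u<b\})\ge b\operatorname{Per}(E).$$
By (6),
$$\frac{p\,\Delta(A)}{s}\ge\frac2\varepsilon\int_A(1-u)\,d\mu_n=\frac2\varepsilon\int_0^1\mu_n(A\cap\{u<b\})\,db.$$
Fatou's lemma finishes the proof. ∎

**Lemma 6** *Suppose $p=\mu_n(A)\to0$.*

*(a) If $B\ge(1+\delta)B_*$ for a fixed $\delta>0$, then $\Delta(A)/s\to\infty$.*

*(b) If $Lr_n\to0$ and $\lambda_n\to\lambda\in(0,\infty]$, then $\liminf\Delta(A)/s\ge\lambda$. If also $\Delta(A)\le Ms$, then eventually $p\le CL^{-d}$, where $C=C(M,\lambda,d,\rho)$.*

*Proof.* In both parts $B\to\infty$. It suffices to consider subsequences on which $\Delta(A)\le Ms$ for a constant $M$.

(a) Choose $\kappa\in(0,1/4)$ with $B_*\le(1-4\kappa)B$, and set
$$b=1-\kappa,\qquad a=1-2\kappa-r_n/\varepsilon.$$
Then $(b-a)\varepsilon=r_n+\kappa\varepsilon$ and $aB\ge2\kappa B+(d-1)\log L$. In the notation of Lemma 4, (7) gives $\mu_n(H)\ge p/2$ and $\mu_n(K)\to1$. Since $1/L\le\varepsilon$ and $B\ge\log L$, it also gives
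$$\mu_n(A^c\cap W)\le\varepsilon L^{1-d}e^{-\kappa B}\le\varepsilon^{d+\kappa}.$$
Lemma 4 shows that $w\ge c\varepsilon^d/\Lambda$, which is much larger. So at least half of the mass $w$ comes from $A$, and (7) yields $w\le C\varepsilon p$. Now (4) reads
$$p/2\le Cp^{d/(d-1)}+C\varepsilon\Lambda p=o(p),$$
a contradiction.

(b) By (a) we have $B=O(\log L)$, so $s\to0$.

*Step 1: the cluster is exponentially small in $B$.* Apply Lemma 4 with $a=1/2$, $b=3/4$ and $\kappa=1/8$. By (7), we have $\mu_n(H)\ge p/2$, $\mu_n(K)\to1$ and $w\le C\varepsilon(p+e^{-B/3})$. Then (4) gives $p=o(p+e^{-B/3})$. Hence $p\le e^{-B/3}$ for large $n$.

*Step 2: a collar around the peak of $f$ lies mostly outside $A$.* Fix $\tau\in(0,1)$ and let $S=\{f\ge B-2\tau\}$. By (6),
$$\mu_n(A\cap\{f<B-\tau\})\le Msp/\tau.$$
In particular $\mu_n(f\ge B-\tau)\ge p/2$. The function $f$ oscillates by $o(1)$ on each fine cell, so Lemma 1(e) gives $|S|\ge cp$.

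For $t\in[B/2,B-4\tau]$, put $r=(B-3\tau-t)/L\ge\tau/L$. On $S^r$ we have $f\ge t+\tau$. Fine cells meeting $S^r$ therefore lie in $\{f>B/2\}$, whose $\mu_n$-mass tends to zero. So $|S^r|\to0$ and (3) applies.

Fine cells meeting $S^r\setminus S$ lie in $\{t<f<B-\tau\}$. Therefore
$$\mu_n(A^c\cap\{f>t\})\ge(1-o(1))\rho_{\min}|S^r\setminus S|-Msp/\tau.$$
By (3), $|S^r\setminus S|\ge c\tau p^{1-1/d}/L$. The ratio of the subtracted term to this quantity is $O(B^2p^{1/d})$, which tends to zero by Step 1. Thus, uniformly in $t$,
$$\mu_n(A^c\cap\{f>t\})\ge(1-o(1))\rho_{\min}|S^r\setminus S|.\tag{8}$$

*Step 3: integrate over levels.* By (6), (8) and the second bound in (3),
$$e^{\Delta(A)}-1\ge\int_0^Be^t\mu_n(A^c\cap\{f>t\})\,dt\ge(1-o(1))\frac{\rho_{\min}\omega_de^{B-3\tau}}{L^d}\int_\tau^{B/2-3\tau}y^de^{-y}\,dy.$$
Since $\Delta(A)\to0$ and $\lambda_ns=d!\,\omega_d\rho_{\min}e^BL^{-d}$, it follows that
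$$\liminf\frac{\Delta(A)}s\ge\frac{\lambda e^{-3\tau}}{d!}\int_\tau^\infty y^de^{-y}\,dy.$$
Letting $\tau\to0$ proves the first assertion.

For the second, take $\tau=1/2$, integrate over $t\in[B-3,B-2]$ only, and use the first bound in (3). This gives $Ms\ge ce^Bp^{1-1/d}/L$. Hence $p^{1-1/d}\le CB^2e^{-B}\le CL^{1-d}$. ∎

### D UPPER BOUNDS

Call $F\subset\mathbb T^d$ *regular* if, as $r\to0$,
$$\mu\{x\in F:\operatorname{dist}(x,\mathbb T^d\setminus F)<r\}\le(\operatorname{Per}(F)+o(1))\,r.$$
A set cut out by finitely many transversal smooth hypersurfaces is regular. The following approximation is standard on Euclidean domains [Baldo, 1990, García Trillos et al., 2016]. We include a proof for the torus.

**Lemma 7** *Restricting to partitions into regular sets does not change the infimum $h_j$.*

*Proof.* Let $j\ge2$ and let $(E_i)$ be optimal. Put $v_i=\eta_\sigma*\mathbf 1_{E_i}$, where $\eta_\sigma$ is a smooth radial mollifier of radius $\sigma$. Let $\beta=1/(3j)$, draw $t_1,\dots,t_j$ independently and uniformly from $(\beta,2\beta)$, and set
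$$F_i=\{v_i>t_i,\ v_l\le t_l\text{ for all }l<i\}.$$
These sets partition the torus because $\sum_iv_i=1$. By Sard's theorem, the level sets are almost surely smooth and transversal, so the $F_i$ are regular. As $\sigma\to0$, we have $F_i\to E_i$ in $L^1$, uniformly in the thresholds.

All interfaces lie in $\bigcup_i\{v_i=t_i,\ v_l\le t_l\text{ for }l<i\}$, and almost every interface point is counted in at most two perimeters. Let $G_i=\{\beta<v_i<2\beta,\ v_l<2\beta\text{ for }l<i\}$. The coarea formula and the bound $|\nabla v_i|\le\eta_\sigma*|D\mathbf 1_{E_i}|$ give
$$\mathbb E\sum_i\operatorname{Per}(F_i)\le\frac2\beta\sum_i\int_{\partial^*E_i}\int_{G_i}\eta_\sigma(x-y)\rho(x)\,dx\,d\mathcal H^{d-1}(y).$$

At almost every $y\in\partial^*E_i$, the set $E_i$ and exactly one other set $E_l$ blow up to complementary half-spaces [Ambrosio et al., 2000, Theorems 3.59 and 4.17]. If $\xi$ has law $\eta_1$, then $v_i(y+\sigma\xi)$ converges to a variable $U$ that is uniform on $[0,1]$, and $v_l(y+\sigma\xi)\to1-U$. For $l<i$ the inner integral tends to zero, because $4\beta<1$. For $l>i$ its upper limit is at most $\beta\rho(y)$.

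The inner integrals are bounded, so $\limsup\mathbb E\sum_i\operatorname{Per}(F_i)\le\sum_i\operatorname{Per}(E_i)$. For each $\sigma$, choose thresholds that give regular sets and do no worse than the expectation. Lower semicontinuity of each term then forces $\operatorname{Per}(F_i)\to\operatorname{Per}(E_i)$ for every $i$. ∎

**Lemma 8** *(a) Let $1\le j\le k$ and let $Y$ be any set of $k-j$ sample points. Then $X\setminus Y$ can be split into $j$ clusters with total deficit at most $(h_j+o(1))s$.*

*(b) If $B\le(1-\delta)B_*$, there are $k$ sample points with $\Delta(\{x\})=o(s)$.*

*(c) If $Lr_n\to0$, there are $k$ sample points with $\Delta(\{x\})\le(1+o(1))\lambda_ns$.*

*Proof.* (a) Fix a regular partition $(F_i)$ into $j$ sets of positive measure, and let $A_i=(X\cap F_i)\setminus Y$. The function
$$f_i=\min\big\{B,\ L\operatorname{dist}(\cdot,(\mathbb T^d\setminus F_i)\cup Y)\big\}$$
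belongs to $\mathcal F$ and vanishes on $A_i^c$. By Lemma 1(a),
$$\mu_n(A_i)\Delta(A_i)\le B\int_{F_i}\Big(1-\frac{\operatorname{dist}(x,\mathbb T^d\setminus F_i)}\varepsilon\Big)_+d\mu_n+CB\varepsilon^d.$$
By regularity, the integral has expectation at most $(\operatorname{Per}(F_i)+o(1))\varepsilon/2$. Its variance is $O(\varepsilon/n)=o(\varepsilon^2)$. Also $B\varepsilon^d=o(s)$ and $\mu_n(A_i)\to\mu(F_i)$. Therefore $\limsup\Delta(A_i)/s\le\operatorname{Per}(F_i)/\mu(F_i)$. Now apply Lemma 7.

(b) Testing with the cone $(B-L|\cdot-x|)_+$ gives
$$\Delta(\{x\})\le\frac1{n-1}\sum_{y\in X,\ 0<|y-x|<\varepsilon}e^{B-L|y-x|}.\tag{9}$$
Take the points of Lemma 1(d) with $\gamma=\delta/2$. Every exponent in (9) is at most $(d-1)\log L-\delta B_*/2$. By Lemma 1(a),
$$\Delta(\{x\})\le C\varepsilon^dL^{d-1}e^{-\delta B_*/2}\le CsB^{d-2}e^{-\delta B_*/2}.$$
This is $o(s)$, because $B\le B_*\to\infty$.

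(c) Take sample points within $o(1)$ of a minimum of $\rho$. By Lemma 1(e), the right side of (9) is at most
$$(1+o(1))\rho_{\min}e^B\int_{\mathbb R^d}e^{-L|y|}\,dy=(1+o(1))\lambda_ns.\qquad∎$$

### E PROOFS OF THE MAIN RESULTS

**Proof of Theorems 1 and 2** First consider Theorem 1(a), and Theorem 2 with $\lambda=0$. Lemma 8 with $j=1$ gives a partition with total deficit $o(s)$. Each cluster of a maximizer therefore has deficit $o(s)$. By Lemma 5(a), every limit point of its mass is $0$ or $1$. This is collapse.

In the remaining cases $B\to\infty$. For Theorem 1(b), set $\lambda=\infty$. Let $\Phi$ be the minimum in (1), so that $\Phi\le h_k<\infty$. Lemma 8 gives
$$\limsup\,(kB-\max J)/s\le\Phi.$$
Hence every cluster of a maximizer eventually has deficit at most $(\Phi+1)s$.

Take any subsequence of maximizers, and refine it so that each $\mu_n|_{A_i}$ converges weakly. By Lemma 5(b), the limits are $\mu|_{E_i}$. They sum to $\mu$, so the sets $E_i$ partition the torus up to null sets. Suppose that $j$ of them have positive measure. Applying Lemma 5(b) to these and Lemma 6 to the others gives
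$$\liminf\frac{kB-\max J}s\ge\sum_{\mu(E_i)>0}\frac{\operatorname{Per}(E_i)}{\mu(E_i)}+(k-j)\lambda\ge h_j+(k-j)\lambda\ge\Phi.$$
So equality holds throughout. Thus $j$ attains the minimum in (1), and the nonnull sets form an optimal $j$-way ratio cut. Since the subsequence was arbitrary, both the values and the maximizers converge as stated.

Finally, let $0<\lambda<\infty$. By the isoperimetric inequality, all parts of optimal $j$-way cuts with $j\le k$ have mass at least some $2c>0$. A sequence of clusters of maximizers with mass below $c$ must therefore have mass tending to zero. Lemma 6(b) with $M=\Phi+1$ then bounds that mass by $CL^{-d}$. ∎

**Proof of Corollary 1** In a $j$-way partition, at least $j-1$ parts have mass at most $1/2$. Each of them has $\operatorname{Per}(E)/\mu(E)\ge c\mu(E)^{-1/d}$, so convexity gives $h_j\ge c(j-1)^{1+1/d}$. Conversely, tile the torus by $\lfloor j^{1/d}\rfloor^d$ equal cubes, and cut each into at most $2^d$ equal slabs to obtain $j$ parts. This gives $h_j\le C_0j^{1+1/d}$.

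Let $j$ minimize $h_j-\lambda j$ over $1\le j\le k$. Comparison with $1$ gives $h_j\le(j-1)\lambda$, so $j\le1+C\lambda^d$.

For the lower bound, let $j_0=\min\{k,\lfloor(\lambda/2C_0)^d\rfloor\}$. If $j_0\ge1$, then
$$-\lambda j\le h_j-\lambda j\le h_{j_0}-\lambda j_0\le-\lambda j_0/2.$$
Hence $j\ge\max(1,j_0/2)$. ∎

**Proof of Theorem 3** Each divergence term is at most $B$. So the three objectives are bounded by $B$, $(k-1)B$ and $kB$, respectively.

Take $A_1,\dots,A_{k-1}$ to be singletons with union $Y$, and let $g=\min\{B,L\operatorname{dist}(\cdot,Y)\}$. This function vanishes on $Y$ and equals $B$ outside a set of $\mu_n$-mass $O(\varepsilon^d)$. We test the objectives as follows.

- In $J_{\rm w}$, use $g$ for $A_k$ and constants for the singletons, whose weights are $1/n=O(\varepsilon^d)$.
- In $J_{\rm o}$, use $g$.
- In $J_{\rm l}$, use $g$ for $A_k$ and cones for the singletons.

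Each objective is then within $O(B\varepsilon^d)=o(s)$ of its upper bound, and so is its maximum.

For $J_{\rm w}$ and $J_{\rm l}$, the largest cluster of a maximizer has mass at least $1/k$, so it satisfies the hypothesis of Lemma 5(a). Its mass therefore tends to one.

For $J_{\rm o}$, let $f$ be the optimal dual function of a maximizer. Jensen's inequality gives
$$\langle B-f\rangle_{A_{i+1}\cup\dots\cup A_k}+\langle f\rangle_{A_i}=o(s)\qquad(i<k).$$
Apply Lemma 5(a) to $A_1^c$. Along subsequences, $\mu_n(A_1)$ tends to $1$ or to $0$. The first case is collapse. In the second case, $\int(1-f/B)\,d\mu_n\to0$, while $\langle f/B\rangle_{A_i}\to0$ for every $i<k$. All these clusters then have vanishing mass, and $\mu_n(A_k)\to1$. ∎
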